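\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\us}{u_{\mathrm{sat}}}
\newcommand{\eps}{\varepsilon}

\title{Asymptotically Minimal Update Rates for Event-Triggered Control of Unstable LPV Systems with Parameter Preview, State Delays, Actuator Saturation and Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

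\begin{document}
\maketitle

\begin{abstract}
This paper determines how rarely the zero-order-hold inputs of an unstable linear parameter-varying (LPV) system with state delays, actuator saturation and disturbances can be updated. Let $\eps$ be the larger of the unmeasured parametric uncertainty and the ratio of the disturbance bound to the saturation level. The plant is assumed uniformly stabilizable, with disturbances able to act in every input direction. As $\eps\to0$, every causal scheme that keeps the state bounded needs at least $(h-o(1))/\log(1/\eps)$ actuator updates per step in the worst case, where $h>0$ is the worst-case entropy of the plant. A model predictive controller attains this rate, with regional input-to-state stability, if the scheduling parameter is previewed over a horizon much longer than $\log(1/\eps)$. Its update instants do not depend on the state. We also count an instant at which all $m$ inputs are refreshed as a single event. For a constant, nonresonant nominal plant whose uncertainty does not exceed the disturbance ratio, $h$ is then replaced by $\lambda_1+\lambda_{m+1}+\lambda_{2m+1}+\cdots$, the sum of every $m$-th unstable exponent, and periodic triggering is asymptotically optimal. Almost every unstable plant with consecutive delays and $2\le m\le n_x$ is nonresonant, where $n_x$ is the state dimension.
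\end{abstract}

\noindent\textbf{\textit{Keywords}}: Model predictive control; event-triggering mechanism; linear parameter-varying; state delays; actuator saturation; entropy

\section{Introduction}

Robust model predictive control (MPC) is a standard tool for polytopic linear parameter-varying (LPV) systems with input constraints~\cite{kothare}. In a networked loop, each new input costs a transmission and a movement of an actuator. An event-triggering mechanism (ETM) reduces this cost by holding the input until a condition on the state is violated. The condition may be static~\cite{tabuada} or may involve an internal variable~\cite{girard}.

Zhong, Lu, Zhang and Bao~\cite{zhong} combined an adaptive ETM with robust MPC for LPV systems with state delays, actuator saturation and disturbances. They optimize the feedback gain and the triggering matrix together, and report a simulated triggering ratio of $42\%$, against $82\%$ for a static ETM. This raises the question of how small the ratio can be when the controller and the ETM are both free. Saturation and disturbances are what make the question meaningful. Without saturation, a known controllable plant can be left alone for a very long time and then recovered with a few large inputs. Without disturbances, it can be brought to rest once and for all.

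Much of the work on triggering rates concerns particular schemes. The average rate of a given ETM is analyzed in~\cite{gleizer}, a prescribed rate is enforced by threshold adaptation in~\cite{zhu}, and policies that improve on periodic control are designed in~\cite{nishida}. Sparse actuator schedules that approximate the controllability Gramian are constructed in~\cite{jadbabaie}.

The closest fundamental limits come from two other directions. Data-rate theorems show that the bit rate must exceed the entropy of the plant~\cite{nair,tatikonda}, and Berger and Jungers~\cite{berger} express the worst-case entropy of a switched system through exterior powers. Pearson, Hespanha and Liberzon~\cite{pearson} determine how rarely symbols from a finite alphabet need to be sent, and~\cite{khojasteh} studies the information in event times. In these works 1) the messages are quantized, and 2) the decoder may run a model and vary the input between messages. Neither holds in~\cite{zhong}, where the messages are real numbers and the actuator only holds them. The second direction concerns relative input errors. For linear time-invariant plants, their tolerable size is governed by the product of the unstable eigenvalues, with one input~\cite{elia,fu} and with several~\cite{qiu}. In particular, the single-input, time-invariant, periodically sampled case of the rate found below is essentially contained in~\cite{elia}. The control capacity of~\cite{ranade} measures the value of one imprecise action on a scalar plant. These results do not optimize over state-dependent update instants, and they do not treat LPV plants.

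To our knowledge, the least update rate has not been determined for the system class of~\cite{zhong}. This paper determines it when the precision parameter $\eps$ in~\eqref{eq:eps} is small. With $L=\log(1/\eps)$, and under Assumptions~\ref{as:stab} and~\ref{as:range}, the contributions are as follows.
\begin{itemize}
\item If the worst-case entropy $h$ is positive, every causal controller and ETM that keep the state bounded need at least $h/(L+O(\log L))$ actuator updates per step in the worst case.
\item An MPC algorithm attains $(h+o(1))/L$ with regional input-to-state stability (ISS), provided that the parameter preview is much longer than $L$. The polytope, the speed of variation, the delays and the number of inputs are arbitrary. The algorithm is also optimal along ergodic parameter paths, and it needs no preview when the measured parameter varies slowly enough.
\item Suppose that a simultaneous update of the $m$ inputs counts once, that the nominal plant is constant and nonresonant, and that disturbances dominate the uncertainty. Then the optimal constant is the sum of every $m$-th unstable exponent. It can exceed both $h/m$ and the largest exponent.
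\end{itemize}
Two ideas in the design are borrowed. Scheduling by a threshold on a Riccati matrix is the dual of variance-based triggering~\cite{trimpe}. Counting updates with a log-determinant potential is familiar from rarely switching bandit algorithms~\cite{abbasi}.

Section~\ref{sec:prelim} describes the plant, the admissible schemes and the MPC problem. Section~\ref{sec:design} proves the lower bounds and constructs the controllers. Section~\ref{sec:examples} evaluates the constants in three examples.

\textit{Notation:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|x\|_P=(x^\top Px)^{1/2}$ for $P\ge0$. A tuple of vectors stands for the stacked vector. For a square matrix $X$ with singular values $s_i(X)$ and exterior powers $\wedge^jX$,
\[
\cM(X)=\prod_i\max\{1,s_i(X)\}=\max_{j\ge0}\|{\wedge^j}X\|.
\]
This function is continuous, submultiplicative and at least $1$. Logarithms are natural. The positive constants $c$ and $C$ may change from line to line. They depend on the nominal matrices, on $D$ and on the delays, but not on $\delta$, $d$, $\us$ or $H$.

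\section{Preliminaries and Problem Formulations}\label{sec:prelim}

This section introduces the plant and its entropy, the class of schemes to be compared, and the finite-horizon problem used by our controller.

\subsection{LPV dynamics with delays, saturation and disturbances}

Consider the system
\begin{equation}\label{eq:plant}
x_{k+1}=A(\alpha_k)x_k+\sum_{\rho=1}^l\tilde A_\rho(\alpha_k)x_{k-\tau_\rho}+B(\alpha_k)v_k+\Delta_ky_k+D\omega_k,\qquad v_k=\sigma(u_k),
\end{equation}
with $x_k\in\R^{n_x}$, $u_k\in\R^m$, $\omega_k\in\R^{n_\omega}$ and integer delays $0<\tau_1<\dots<\tau_l$. The case $l=0$ is allowed. The map $\sigma$ clips each component to $[-\us,\us]$. We write
\[
z_k=(x_k,x_{k-1},\dots,x_{k-\tau_l})\in\R^n,\qquad y_k=(z_k,v_k)\in\R^{\bar n},\qquad \bar n=n+m.
\]
The nominal matrices are affine in $\alpha_k$, which moves arbitrarily in the unit simplex $\mathcal P$. A sequence $\alpha\in\mathcal P^{\mathbb N}$ is called a path. The unmeasured parametric uncertainty and the disturbance satisfy $\|\Delta_k\|\le\delta$ and $\|\omega_k\|\le d$, where $\delta\ge0$ and $d>0$. Define
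\begin{equation}\label{eq:eps}
\eps=\max\{\delta,\ d/\us\},\qquad L=\log(1/\eps).
\end{equation}

Let $E=[I\ 0\ \cdots\ 0]^\top\in\R^{n\times n_x}$, let $\cA(\alpha)$ be the block companion matrix of~\eqref{eq:plant}, and let $\cB(\alpha)=EB(\alpha)$. Then
\begin{equation}\label{eq:aug}
z_{k+1}=\cA(\alpha_k)z_k+\cB(\alpha_k)v_k+w_k,\qquad \|w_k\|\le\delta\|y_k\|+\|D\|\|\omega_k\|.
\end{equation}
The nominal system is~\eqref{eq:aug} with $w=0$ and unconstrained $v$.

\begin{assumption}\label{as:stab}
There are $C_0$ and $\varrho\in(0,1)$ such that, for every path and every $z_0$, some input of the nominal system gives $\|y_k\|\le C_0\varrho^k\|z_0\|$ for all $k\ge0$.
\end{assumption}

\begin{assumption}\label{as:range}
For each $\alpha\in\mathcal P$, the range of $B(\alpha)$ is contained in the range of $D$.
\end{assumption}

The input in Assumption~\ref{as:stab} may depend on the whole path. In particular, the assumption holds if one feedback gain exponentially stabilizes the polytope. Assumption~\ref{as:range} holds if $D$ is invertible, as in the example of~\cite{zhong}, and it is used only for the lower bounds.

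To include the held input in the state, put $\xi_k=(z_k,v_{k-1})$. Then
\begin{equation}\label{eq:held}
\xi_{k+1}=G_ky_k+(w_k,0),\qquad G_k=\begin{bmatrix}\cA(\alpha_k)&\cB(\alpha_k)\\0&I\end{bmatrix}.
\end{equation}
For $s\le t$, let $\cA_{t,s}=\cA(\alpha_{t-1})\cdots\cA(\alpha_s)$ and $G_{t,s}=G_{t-1}\cdots G_s$. The worst-case entropy is
\begin{equation}\label{eq:h}
h=\lim_{K\to\infty}\frac1K\max_{\alpha}\log\cM(\cA_{K,0}).
\end{equation}
The limit exists by submultiplicativity. Equivalently, $e^h$ is the largest joint spectral radius of the sets $\{\wedge^j\cA(\alpha):\alpha\in\mathcal P\}$, $0\le j\le n$; see~\cite{berger}. Thus $h>0$ exactly when the joint spectral radius of the open loop exceeds $1$.

We use three known estimates.

\begin{lemma}[\cite{bell,jungers}]\label{lem:jsr}
If a compact set of $r\times r$ matrices has joint spectral radius at most $R>0$, then its products of length $K$ have norm at most $C(1+K)^{r-1}R^K$.
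\end{lemma}

\begin{lemma}[Hardy--Littlewood, see \cite{stein}]\label{lem:hl}
For an integrable $f\ge0$ on $\R$, let $f^*(t)$ be the supremum of the averages of $f$ over intervals centered at $t$. Then $|\{f^*>s\}|\le3\|f\|_1/s$ for all $s>0$, and $f\le f^*$ almost everywhere.
\end{lemma}

\begin{lemma}[\cite{carbery}]\label{lem:cw}
Fix a Euclidean ball and an integer $p\ge1$. There is $C$ such that, for every real polynomial $f$ of degree at most $p$ with a coefficient of modulus at least $1$, and every $t>0$, the part of the ball where $|f|\le t$ has measure at most $Ct^{1/p}$.
\end{lemma}

The next lemma collects the properties of $h$ that we need.

\begin{lemma}\label{lem:growth}
The following statements hold.
\begin{enumerate}
\item[(i)] For each integer $n_b\ge1$ there is $C(n_b)$ such that, for every path and all $s\le t$,
\[
\log\cM(G_{t,s})\le\sum_{k=s}^{t-1}a_k+C(n_b),\qquad a_k=\frac1{n_b}\log\big(2\cM(\cA_{k+n_b,k})\big).
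\]
\item[(ii)] For every path and all $s\le t$, $\log\cM(G_{t,s})\le h(t-s)+C\log(2+t-s)$.
\item[(iii)] Some path satisfies $\cM(\cA_{K,0})\ge e^{hK}$ for all $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Conjugation by $\operatorname{blkdiag}\{I,\vartheta I\}$ replaces $\cB$ by $\vartheta\cB$ and changes $\log\cM$ by at most a constant depending on $\vartheta$. As $\vartheta\to0$, the conjugated matrix $G_{k+n_b,k}$ tends to $\operatorname{blkdiag}\{\cA_{k+n_b,k},I\}$, uniformly in the path. Fix $\vartheta$ so that its $\cM$-value is always at most $2\cM(\cA_{k+n_b,k})$. For each residue modulo $n_b$, cut $[s,t)$ into full blocks starting at that residue and at most $2n_b$ single steps. Apply submultiplicativity, average the $n_b$ resulting inequalities, and use $a_k\ge0$.

(ii) The supremum of $a_k$ over all paths tends to $h$ as $n_b\to\infty$. By (i), each exterior power of the family of matrices $G_k$ has joint spectral radius at most $e^h$. Now apply Lemma~\ref{lem:jsr}.

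(iii) Otherwise every path has some $K\ge1$ with $\cM(\cA_{K,0})<e^{hK}$. By compactness of $\mathcal P^{\mathbb N}$, there are $\bar K$ and $q<1$ such that every path has $1\le K\le\bar K$ with $\cM(\cA_{K,0})\le qe^{hK}$. Cutting an arbitrary path into such pieces gives $\cM(\cA_{K,0})\le Cq^{K/\bar K}e^{hK}$ for all $K$, which contradicts~\eqref{eq:h}.
\end{proof}

\subsection{Event-triggered schemes}

A \emph{scheme with preview $H$}, where $1\le H\le\infty$, works as follows. At time $k$ it knows $z_0,\dots,z_k$ and $\alpha_0,\dots,\alpha_{k+H-1}$. It selects a set $\mathcal I_k\subseteq\{1,\dots,m\}$ and new values $u_{i,k}$ for $i\in\mathcal I_k$. The other inputs are held:
\[
u_{i,k}=u_{i,k-1}\quad(i\notin\mathcal I_k),\qquad u_{-1}=0.
\]
These decisions are arbitrary Borel functions of the available data. The class therefore contains static and adaptive ETMs, with or without online re-optimization. If the nominal matrices are constant, preview carries no information about the plant and we take $H=\infty$. The parameter variation is then entirely unmeasured and is described by $\Delta_k$.

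The numbers of actuator updates and of triggering instants before time $K$ are
\[
J_K=\sum_{k<K}|\mathcal I_k|,\qquad \hat J_K=\#\{k<K:\mathcal I_k\ne\emptyset\}.
\]

\begin{definition}\label{def:rate}
A scheme, together with a radius $R_0>0$, is admissible if every trajectory of~\eqref{eq:plant} with $\|z_0\|\le R_0$ is bounded. Its update ratio and its triggering ratio are the suprema, over these trajectories, of $\limsup_KJ_K/K$ and $\limsup_K\hat J_K/K$. Their infima over all admissible schemes are denoted by $r^*$ and $\hat r^*$.
\end{definition}

Clearly $r^*/m\le\hat r^*\le r^*$, so the two ratios coincide for a single input.

\subsection{MPC formulation}

Our controller divides time into windows of length $N\le H$ and uses the previewed parameters in its predictions, as in anticipative MPC~\cite{hanema}. Number the instants of one window by $0,\dots,N-1$. Given the sets $\mathcal I_j$, the problem at time $k$ is
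\begin{equation}\label{eq:mpc}
\min\ \sum_{j=k}^{N-1}\|y_j\|^2+\Lambda^2\|\xi_N\|^2\quad\text{subject to}\quad \xi_{j+1}=G_jy_j,\quad v_{i,j}=v_{i,j-1}\ \ (i\notin\mathcal I_j).
\end{equation}
The sets $\mathcal I_j$ and the cost matrices are designed together, in one backward pass with a threshold $\gamma\ge1$. Start from $P_N=\Lambda^2I$. For $k=N-1,\dots,0$, put
\begin{equation}\label{eq:M}
M_k=I+G_k^\top P_{k+1}G_k,
\end{equation}
and initialize $X=M_k$ and $\mathcal I_k=\emptyset$. Let $\mathbf e_i\in\R^{\bar n}$ be the coordinate vector of input $i$. For $i=1,\dots,m$ in turn,
\begin{equation}\label{eq:rule}
\text{if }\ \mathbf e_i^\top X\mathbf e_i>\gamma^2,\quad\text{add $i$ to $\mathcal I_k$ and replace $X$ by }\ X-\frac{X\mathbf e_i\mathbf e_i^\top X}{\mathbf e_i^\top X\mathbf e_i}.
\end{equation}
The final $X$ is $P_k$. Each replacement minimizes the quadratic form over one coordinate. It sets that diagonal entry to zero and increases no other. Hence
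\begin{equation}\label{eq:Pprop}
0\le P_k\le M_k,\qquad \mathbf e_i^\top P_k\mathbf e_i\le\gamma^2\quad(1\le i\le m,\ k<N).
\end{equation}
By dynamic programming, the first move of~\eqref{eq:mpc} is to choose $v_{i,k}$, $i\in\mathcal I_k$, so as to minimize $\|y_k\|_{M_k}$. This is a linear feedback of $\xi_k$, and it gives
\begin{equation}\label{eq:dp}
\|\xi_k\|_{P_k}^2=\|y_k\|_{M_k}^2=\|y_k\|^2+\|G_ky_k\|_{P_{k+1}}^2.
\end{equation}

\subsection{Problem formulations}

We study three questions.
\begin{enumerate}
\item What update ratio is unavoidable, whatever controller and ETM are used?
\item Can an MPC scheme attain this ratio while respecting the saturation limits and guaranteeing ISS?
\item How does the answer change when a simultaneous update of all inputs counts as one event?
\end{enumerate}
Section~\ref{sec:lower} treats the first question, Sections~\ref{sec:count} and~\ref{sec:alg} the second, and Section~\ref{sec:packets} the third.

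\section{Rate-Optimal Controller Design}\label{sec:design}

We first show that one update can offset a volume expansion of at most about $1/\eps$. We then show that each update selected by~\eqref{eq:rule} offsets almost that much.

\subsection{Lower bound of the update ratio}\label{sec:lower}

Transmitted values are real numbers, so they cannot be counted as in a data-rate theorem. Instead, we give each value a small random relative error and bound the effect of the best possible value by a maximal inequality. Let $\eta$ be uniform on $[-\eps',\eps']$, where $0<\eps'\le1$. For $g\in\R^j$ and a lower semicontinuous $f:\R^j\to[0,1]$, define
\[
(\cT_gf)(y)=\sup_{v\in\R}\E f\big(y+(1+\eta)vg\big).
\]
By Fatou's lemma, $\cT_gf$ is again lower semicontinuous.

\begin{lemma}\label{lem:max}
For every such $f$ and $g$, $\int(\cT_gf)^2\le(48/\eps')\int f^2$.
\end{lemma}

\begin{proof}
The case $g=0$ is trivial. Otherwise, by integrating along lines parallel to $g$, it suffices to take $j=1$, $g=1$ and $f\in L^2$. For $v\ne0$, the expectation is an average over an interval of length $2\eps'|v|$ inside $[y-2|v|,y+2|v|]$. For $v=0$ it equals $f(y)$. Put $f_s=f\mathbf 1_{\{f>s/2\}}$, so that $f\le f_s+s/2$. Then $\cT_1f\le(2/\eps')f_s^*+s/2$ almost everywhere, and Lemma~\ref{lem:hl} gives
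\[
|\{\cT_1f>s\}|\le\frac{12}{\eps's}\int_{\{f>s/2\}}f.
\]
Multiply by $2s$ and integrate over $s>0$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let Assumption~\ref{as:range} hold and let $h'>0$. There are $\eps_0$ and $C$, depending also on $h'$, with the following property. Let $\eps\le\eps_0$, and fix a path with $\liminf_KK^{-1}\log\cM(\cA_{K,0})\ge h'$. If a scheme with any preview keeps bounded all trajectories along this path with $\|z_0\|\le R_0$, then one of these trajectories satisfies
\[
\liminf_{K\to\infty}\frac{J_K}K\ge\frac{h'}{L+2\log L+C}.
\]
\end{lemma}

\begin{proof}
Step 1 (Random gain errors): Put $\eps'=c_0\eps$. Let $z_0$ be uniform in the ball of radius $R_0$, and let $\eta_{i,t}$ be uniform on $[-\eps',\eps']$, all independent. Let $\Xi_k$ be the diagonal matrix whose $i$-th entry is $\eta_{i,t}$, where $t\le k$ is the latest update of input $i$. The entry is zero before the first update. We apply the perturbation $B(\alpha_k)\Xi_kv_k$. If $\eps=\delta$, it is produced by $\Delta_k=[0\ \ B(\alpha_k)\Xi_k]$ and $\omega_k=0$. Otherwise it is produced by $\Delta_k=0$ and $\omega_k=D^\dagger B(\alpha_k)\Xi_kv_k$, where $D^\dagger$ is the pseudoinverse. Since $\|v_k\|\le\sqrt m\,\us$, a small constant $c_0$ makes these choices respect the bounds $\delta$ and $d$.

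Step 2 (A fixed schedule): Fix $K$ and a set $S=\{(i_a,t_a)\}_{a=1}^J$ of input--time pairs with $t_a<K$, ordered by time and then by input. On the event that the updates before $K$ are exactly $S$,
\[
z_K=\cA_{K,0}z_0+\sum_{a=1}^J(1+\eta_{i_a,t_a})\,v_{i_a,t_a}\,g_a.
\]
Here $g_a$ is the response at time $K$ to a unit input held on channel $i_a$ from $t_a$ until its next update in $S$, or until $K$. It depends only on $S$, $K$ and the path.

For large $K$, the matrix $\cA_{K,0}$ has $j\ge1$ singular values greater than $1$. Let the rows of $\Pi\in\R^{j\times n}$ be the corresponding left singular vectors. On the whole probability space, define
\[
Y_0=\Pi\cA_{K,0}z_0,\qquad Y_a=Y_{a-1}+(1+\eta_{i_a,t_a})\,v_{i_a,t_a}\,\Pi g_a.
\]
The density of $Y_0$ is at most $C_R/\cM(\cA_{K,0})$, where $C_R$ depends only on $R_0$ and $n$. Let $f_J$ be the indicator of the open ball of radius $K$ in $\R^j$, and let $f_{a-1}=\cT_{\Pi g_a}f_a$. By causality, $\eta_{i_a,t_a}$ is independent of $(Y_{a-1},v_{i_a,t_a})$. Therefore $\E f_a(Y_a)\le\E f_{a-1}(Y_{a-1})$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:max} now give
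\begin{equation}\label{eq:oneS}
\Prob\{\text{the schedule is }S,\ \|z_K\|<K\}\le\E f_0(Y_0)\le\left(\frac{C_R(2K)^n(48/\eps')^J}{\cM(\cA_{K,0})}\right)^{1/2}.
\end{equation}

Step 3 (All schedules): For $0<r\le m$, at most $(em/r)^{rK}$ schedules have $J\le rK$. By~\eqref{eq:oneS}, the probability of $\{J_K\le rK,\ \|z_K\|<K\}$ decays exponentially in $K$ whenever
\begin{equation}\label{eq:nonasym}
r\Big(\log\frac{48}{\eps'}+2\log\frac{em}r\Big)<h'.
\end{equation}
Every trajectory is bounded, so the Borel--Cantelli lemma gives $\liminf_KJ_K/K\ge r$ almost surely. Finally, take $C>\log(48/c_0)+2\log(2em/h')$ and $r=h'/(L+2\log L+C)$. For small $\eps$ we have $h'/(2L)\le r\le m$, and~\eqref{eq:nonasym} holds.
\end{proof}

\subsection{Upper bounds of the cost and of the number of updates}\label{sec:count}

Rule~\eqref{eq:rule} inspects only the $m$ diagonal entries that belong to the inputs. Stabilizability turns this into a bound on the whole matrix.

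\begin{lemma}\label{lem:Pbound}
Under Assumption~\ref{as:stab}, there is $c_1\ge1$, independent of the path and of $N$, $\Lambda$ and $\gamma\ge1$, such that
\[
\|\xi\|_{P_k}\le c_1\big(\gamma+\Lambda\varrho^{N-k}\big)\|\xi\|\qquad(0\le k\le N,\ \xi\in\R^{\bar n}).
\]
\end{lemma}

\begin{proof}
Start the nominal system at $\xi_k=\xi$ and apply the input of Assumption~\ref{as:stab}, which may change at every step. Since $y_j-\xi_j=(0,v_j-v_{j-1})$, relations~\eqref{eq:M} and~\eqref{eq:Pprop} give, for $k\le j<N$,
\[
\|\xi_j\|_{P_j}\le\|y_j\|_{P_j}+\gamma\|v_j-v_{j-1}\|_1\le\|\xi_{j+1}\|_{P_{j+1}}+\|y_j\|+\gamma\|v_j-v_{j-1}\|_1.
\]
Both $\|y_j\|$ and $\|\xi_j\|$ are at most $C\varrho^{j-k}\|\xi\|$. Sum over $j$ and use $P_N=\Lambda^2I$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $a_k\ge0$ and $a_*\ge0$ satisfy $\log\cM(G_{t,s})\le\sum_{k=s}^{t-1}a_k+a_*$ for $0\le s\le t\le N$. Then the number $J=\sum_{k<N}|\mathcal I_k|$ of updates selected by~\eqref{eq:rule} satisfies
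\begin{equation}\label{eq:count}
J\Big(\log\gamma-\bar na_*-\frac{\bar n}2\log\big(\bar n(N+2)\big)\Big)\le\sum_{k<N}a_k+\frac{\bar n}2\log(1+\Lambda^2).
\end{equation}
\end{lemma}

\begin{proof}
We follow $\det(I+X)$ through the backward pass.

Consider one replacement in~\eqref{eq:rule}, from $X$ to $X'$. After reordering the coordinates, write $X=\left[\begin{smallmatrix}Z&b\\b^\top&q\end{smallmatrix}\right]$ with $q>\gamma^2$. Then
\begin{equation}\label{eq:drop}
\det(I+X)=(1+q)\det\Big(I+Z-\frac{bb^\top}{1+q}\Big)\ge\gamma^2\det\Big(I+Z-\frac{bb^\top}q\Big)=\gamma^2\det(I+X').
\end{equation}

Next let $\mathcal I_k\ne\emptyset$. Let $k'$ be the next triggering instant in the window, or $k'=N$ if there is none. By~\eqref{eq:M},
\[
I+M_k=I+\sum_{t=k}^{k'-1}G_{t,k}^\top G_{t,k}+G_{k',k}^\top P_{k'}G_{k',k}=R^\top R.
\]
The matrix $R$ has at most $\bar n(N+2)$ rows, each of the form $f^\top G_{t,k}$. For $t<k'$, the vector $f$ is a coordinate vector. For $t=k'$, it runs through an orthonormal eigenbasis of $P_{k'}$, each vector being scaled by the square root of its eigenvalue.

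Choose $\bar n$ rows, with vectors $f_i$ and times $t_1\ge\dots\ge t_{\bar n}$, and put $t_{\bar n+1}=k$. Their exterior product can be built backward in time:
\[
\varpi_1=f_1,\qquad \varpi_{i+1}=\big({\wedge^i}G_{t_i,t_{i+1}}^\top\varpi_i\big)\wedge f_{i+1}\quad(i<\bar n),
\]
and the product is $\wedge^{\bar n}G_{t_{\bar n},k}^\top\varpi_{\bar n}$. The corresponding minor of $R$ therefore has modulus at most
\[
\prod_{i=1}^{\bar n}\|f_i\|\,\cM(G_{t_i,t_{i+1}})\le\det(I+P_{k'})^{1/2}\exp\Big(\sum_{t=k}^{k'-1}a_t+\bar na_*\Big).
\]
The Cauchy--Binet formula yields
\begin{equation}\label{eq:rise}
\det(I+M_k)\le\big(\bar n(N+2)\big)^{\bar n}\exp\Big(2\sum_{t=k}^{k'-1}a_t+2\bar na_*\Big)\det(I+P_{k'}).
\end{equation}

Between time $N$ and the earliest triggering instant, the backward pass uses~\eqref{eq:drop} exactly $J$ times. It uses~\eqref{eq:rise} at most $J$ times, on disjoint intervals. The determinant starts at $(1+\Lambda^2)^{\bar n}$ and is never below $1$. Taking logarithms gives~\eqref{eq:count}.
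\end{proof}

\subsection{Rate-optimal MPC algorithm}\label{sec:alg}

With $c_1$ from Lemma~\ref{lem:Pbound} and $c_2=c_1(1+4c_1)$, choose
\begin{equation}\label{eq:param}
N=\min\{H,\lceil L^2\rceil\},\qquad \Gamma=\frac1{12c_2(1+\|D\|)N\eps},\qquad \Lambda=4c_1\Gamma.
\end{equation}
Algorithm~\ref{alg} summarizes the controller. The low threshold in the first window makes the guaranteed set of initial histories independent of $\eps$.

\begin{algorithm}[h]
\caption{MPC with co-designed update instants}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $N$, $\Gamma$ and $\Lambda$ by~\eqref{eq:param}, and set $u_{-1}=0$.
\FOR{$j=0,1,2,\dots$}
\STATE Set $\gamma=1$ if $j=0$, and $\gamma=\Gamma$ otherwise.
\STATE From $\alpha_{jN},\dots,\alpha_{jN+N-1}$, compute $M_k$ and $\mathcal I_k$ for this window by~\eqref{eq:M} and~\eqref{eq:rule}.
\FOR{$k=jN,\dots,jN+N-1$}
\STATE Choose $u_{i,k}$, $i\in\mathcal I_k$, to minimize $\|(z_k,u_k)\|_{M_k}$, holding the other inputs.
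\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:stab} and~\ref{as:range} hold, and let $h>0$. There are constants $\eps_0,c,C>0$ such that the following hold for $\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] For every preview $H$,
\[
r^*\ge\frac h{L+2\log L+C}.
\]
\item[(b)] Let $H\ge CL$ and $\|z_0\|\le c\,\us$. Then the inputs of Algorithm~\ref{alg} stay within the saturation limits, the ISS estimate
\begin{equation}\label{eq:iss}
\|y_k\|\le C\Big(\frac23\Big)^{k/N}\|z_0\|+\frac1{2\eps}\sup_{j<k}\|\omega_j\|
\end{equation}
holds, and the update ratio is at most
\[
\frac h{L-C\log L}+\frac CH.
\]
\end{enumerate}
Consequently, if $\eps\to0$ and $H/L\to\infty$, then
\[
r^*=\frac{h+o(1)}{\log(1/\eps)}.
\]
\end{theorem}

\begin{proof}
Step 1 (Lower bound): Apply Lemma~\ref{lem:lower} with $h'=h$ to the path of Lemma~\ref{lem:growth}(iii).

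Step 2 (ISS and input constraints): For small $\eps$ and $H\ge CL$, we have $\Gamma\ge1$, $\Lambda\le e^L$ and $N\ge L/\log(1/\varrho)$. Hence $\Lambda\varrho^N\le1$. In every window, Lemma~\ref{lem:Pbound} then gives
\begin{equation}\label{eq:two}
\|\xi\|_{P_k}\le c_2\Gamma\|\xi\|\quad(0\le k\le N),\qquad \|\xi\|_{P_0}\le2c_1\gamma\|\xi\|\le\tfrac12\Lambda\|\xi\|.
\end{equation}
First remove the saturation from the loop. Let $V_k=\|\xi_k\|_{P_k}$, where $P_k$ belongs to the window containing $k$. By~\eqref{eq:dp}, both $\|y_k\|$ and $\|G_ky_k\|_{P_{k+1}}$ are at most $V_k$. Since $c_2\Gamma\delta\le1/(4N)$, relations~\eqref{eq:aug}, \eqref{eq:held} and~\eqref{eq:two} imply
\[
V_{k+1}\le\Big(1+\frac1{4N}\Big)V_k+c_2\Gamma\|D\|\|\omega_k\|.
\]
If $k+1$ starts a new window, the terminal matrix $\Lambda^2I$ is replaced by the new $P_0$. By~\eqref{eq:two}, the right-hand side can then be halved. Over any $j$ consecutive steps, the product of the factors multiplying $V$ is thus at most
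\[
e^{j/(4N)}2^{1-j/N}\le2(2/3)^{j/N}.
\]
The sum of these bounds over $j\ge0$ is at most $6N$. Moreover, $V_0\le2c_1\|z_0\|$, because the first window has $\gamma=1$. Since $6Nc_2\Gamma\|D\|\le1/(2\eps)$, we obtain~\eqref{eq:iss} with $4c_1$ in place of $C$.

Now $d\le\eps\us$, so $\|z_0\|\le\us/(8c_1)$ implies $\|y_k\|\le\us$ for all $k$. The saturated loop therefore has the same trajectory.

Step 3 (Update ratio): By Lemma~\ref{lem:growth}(ii), Lemma~\ref{lem:count} applies with $a_k=h$ and $a_*=C\log(N+2)$. We have $N\le\lceil L^2\rceil$, $\log\Gamma\ge L-C\log L$ and $\Lambda\le e^L$. For small $\eps$, each window after the first therefore contains at most
\begin{equation}\label{eq:window}
\frac{\sum_{k<N}a_k}{L-C\log L}+\bar n+1
\end{equation}
updates. Divide by $N$ and use $1/N\le1/H+1/L^2$. Since $h>0$, the term of order $L^{-2}$ is absorbed by increasing $C$.
\end{proof}

Algorithm~\ref{alg} does not use the value of $h$. It updates less often when the actual path is less unstable, and it does so at the optimal rate in the following two situations.

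\begin{corollary}\label{cor}
Let Assumptions~\ref{as:stab} and~\ref{as:range} hold, and let $\eps\to0$.
\begin{enumerate}
\item[(a)] Let $H/L\to\infty$ and let $\alpha$ be a stationary ergodic process. Suppose that the sum $h_\alpha$ of the positive Lyapunov exponents of $\cA(\alpha_k)$ is positive. For almost every path, Algorithm~\ref{alg} has $\limsup_KJ_K/K\le(h_\alpha+o(1))/L$, while every admissible scheme has a trajectory along that path with $\liminf_KJ_K/K\ge(h_\alpha-o(1))/L$.
\item[(b)] Let $\delta=0$ and $H=1$, so that the parameter is measured but not previewed. Restrict the paths to $\|\alpha_{k+1}-\alpha_k\|\le d/\us$. Suppose that
\[
h_f=\max_{\alpha\in\mathcal P}\ \sum_{\zeta}\max\{0,\log|\zeta|\}>0,
\]
where $\zeta$ runs through the eigenvalues of $\cA(\alpha)$ with multiplicity. Then $r^*=(h_f+o(1))/L$.
\end{enumerate}
\end{corollary}

\begin{proof}
For fixed $n_b$ and small $\eps$, the bound~\eqref{eq:window} also holds with the numbers $a_k$ of Lemma~\ref{lem:growth}(i).

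(a) By the subadditive ergodic theorem~\cite{kingman}, $K^{-1}\log\cM(\cA_{K,0})\to h_\alpha$ almost surely and in mean. Lemma~\ref{lem:lower} gives the lower bound. The time average of $a_k$ is almost surely $\E a_0$, which tends to $h_\alpha$ as $n_b\to\infty$. With~\eqref{eq:window}, this gives the upper bound.

(b) The lower bound is Lemma~\ref{lem:lower} on a maximizing constant path. For the upper bound, let $H'=\lceil L^2\rceil$ and regard $\hat\alpha_k=\alpha_{\max\{k-H'+1,0\}}$ as the nominal path. It is known with preview $H'$, and the resulting model error is at most $\delta'=CH'\eps$. Run Algorithm~\ref{alg} with these data, for which $\log(1/\delta')=L-O(\log L)$.

Fix $\vartheta>0$. By Gelfand's formula, each point of $\mathcal P$ has a neighborhood and an integer $K\ge1$ with $\log\cM(\cA(\alpha)^K)\le K(h_f+\vartheta)$ on that neighborhood. A finite subcover gives $\log\cM(\cA(\alpha)^K)\le K(h_f+\vartheta)+C(\vartheta)$ for all $\alpha$ and $K$. Choose $n_b$ large, and then $\eps$ so small that $\hat\alpha$ is nearly constant over $n_b$ steps. Then $a_k\le h_f+2\vartheta$ along $\hat\alpha$, and~\eqref{eq:window} completes the proof.
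\end{proof}

\begin{remark}
The sets $\mathcal I_k$ in Algorithm~\ref{alg} depend only on the parameter path. In the regime of Theorem~\ref{thm:main}, state-dependent triggering therefore cannot improve the leading term of the update ratio.

A relative-error ETM with fixed matrices does not reach that term. Consider the static or adaptive rule of~\cite{zhong} with the gain and the triggering matrix frozen, with $\delta=0$, and with initial internal variable $\beta_0=0$. Suppose that the loop is admissible and unsaturated for a disturbance bound $d_0$. Scaling $(z,\omega,\sqrt\beta)$ by $d/d_0<1$ leaves all triggering instants unchanged. The worst-case ratio is thus the same for every $d\le d_0$, and it is positive by Theorem~\ref{thm:main}(a). As $d\to0$ with $H/L\to\infty$, it exceeds the optimum by a factor of order $\log(\us/d)$.
\end{remark}

\subsection{Common triggering instants}\label{sec:packets}

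Theorem~\ref{thm:main} determines $\hat r^*$ for $m=1$, and up to a factor $m$ in general. We now find the sharp constant for a constant nominal pair $(\cA,\cB)$.

Let $\zeta_1,\dots,\zeta_p$, $p\ge1$, be the eigenvalues of $\cA$ outside the closed unit disk. Order them so that the exponents $\lambda_i=\log|\zeta_i|$ are nonincreasing, and put
\begin{equation}\label{eq:nu}
\kappa=\lceil p/m\rceil,\qquad \nu=\lambda_1+\lambda_{m+1}+\dots+\lambda_{(\kappa-1)m+1}.
\end{equation}
When these eigenvalues are simple, choose left eigenvectors $\pi_i^\top\cA=\zeta_i\pi_i^\top$ and let $b_i=\cB^\top\pi_i\in\mathbb C^m$. Transposition involves no complex conjugation.

A \emph{pattern} is a tuple $s$ of integers $0\le s_1<\dots<s_\kappa$, and we set $s_0=0$. Let $\cK(s)$ be the $p\times\kappa m$ matrix whose $i$-th row is
\[
\big[\zeta_i^{-s_1}b_i^\top\ \ \cdots\ \ \zeta_i^{-s_\kappa}b_i^\top\big].
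\]
Consider a minor with rows $i_1<\dots<i_q$ whose columns belong to the times $t_1\le\dots\le t_q$. Expanding the determinant and using the rearrangement inequality gives
\begin{equation}\label{eq:minor}
|\text{minor}|\le C\exp\Big(-\sum_{j=1}^q\lambda_{i_j}t_j\Big).
\end{equation}
Let $\cK_{a,q}(s)$ consist of rows $a+1,\dots,a+q$ and the first $q$ columns, and let $\Theta_{a,q}(s)=\sum_{i=1}^q\lambda_{a+i}s_{\lceil i/m\rceil}$. An empty determinant equals $1$. For $(\kappa-1)m<q\le p$,
\begin{equation}\label{eq:phi}
\Theta_{0,q}(s)-\Theta_{1,q-1}(s)=\sum_{j=1}^\kappa\lambda_{(j-1)m+1}(s_j-s_{j-1})=:\varphi(s).
\end{equation}
The next condition says that two particular minors do not fall far below the bound~\eqref{eq:minor}.

\begin{definition}\label{def:nr}
The pair $(\cA,\cB)$ is nonresonant if $\cA$ has no eigenvalue on the unit circle, the eigenvalues $\zeta_1,\dots,\zeta_p$ are simple, and there is $C$ such that
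\begin{equation}\label{eq:nr}
|\det\cK_{a,q}(s)|\ge C^{-1}(1+s_\kappa)^{-C}e^{-\Theta_{a,q}(s)}
\end{equation}
for every pattern $s$ and for both $(a,q)=(0,p)$ and $(a,q)=(1,(\kappa-1)m)$.
\end{definition}

\begin{proposition}\label{prop:generic}
Let $2\le m\le n_x$, $l\ge0$ and $\tau_\rho=\rho$ for $1\le\rho\le l$. Then Lebesgue-almost every $(A,\tilde A_1,\dots,\tilde A_l,B)$ with $p\ge1$ is nonresonant.
\end{proposition}

\begin{proof}
We first treat $(\zeta_i,b_i)$ as free data, subject only to conjugate symmetry. There are finitely many arrangements of real entries and conjugate pairs, and we fix one.

Step 1 (Scalar determinants): For almost all eigenvalues, equal moduli occur only within conjugate pairs. Also, no determinant $\det(\mu_i^{-t_j})$ vanishes when the nodes $\mu_i$ are distinct members of $\{\zeta_1,\dots,\zeta_p\}$ and the $t_j$ are distinct integers, because these determinants are countably many nonzero Laurent polynomials. Fix such eigenvalues. We claim that nodes with $|\mu_1|>\dots>|\mu_r|$ satisfy
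\begin{equation}\label{eq:vdm}
|\det(\mu_i^{-t_j})|\ge c\prod_i|\mu_i|^{-t_i}\qquad\text{for all integers }t_1<\dots<t_r.
\end{equation}
Otherwise, take a sequence along which the determinant divided by the product tends to zero. Pass to a subsequence in which each gap $t_{j+1}-t_j$ is constant or tends to infinity. The diverging gaps divide the indices into clusters. Since the moduli decrease strictly, a permutation that does not preserve the clusters contributes $o(1)$ to the quotient. The other permutations add up to the product of the cluster determinants. After normalization, its modulus is a nonzero constant. This contradiction proves~\eqref{eq:vdm}.

Step 2 (Input directions): Regard $f_s=e^{\Theta_{a,q}(s)}\det\cK_{a,q}(s)$ as a polynomial in independent complex vectors $b_1,\dots,b_p$. Evaluate it at the point where $b_{a+i}$ is the coordinate vector whose index is congruent to $i$ modulo $m$. The determinant splits into scalar determinants with nodes $\zeta_{a+r},\zeta_{a+r+m},\dots$, for $1\le r\le m$. Their moduli decrease strictly because $m\ge2$. By~\eqref{eq:vdm}, $|f_s|\ge c$ at this point, uniformly in $s$.

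Passing to the real coordinates of the conjugate-symmetric data is a fixed invertible linear substitution. In those coordinates, the real or the imaginary part of $f_s$ therefore has a coefficient of modulus at least $c$. By Lemma~\ref{lem:cw}, the subset of a given ball where $|f_s|\le t(1+s_\kappa)^{-p(\kappa+1)}$ has measure at most $Ct^{1/p}(1+s_\kappa)^{-\kappa-1}$. The sum over all patterns is at most $Ct^{1/p}$. Letting $t\to0$ proves~\eqref{eq:nr} for almost all data.

Step 3 (Return to the plant): Almost every plant has simple spectrum and $\operatorname{rank}B=m$. For all $n$ eigenvalues, let $\hat\pi_i=E^\top\pi_i$ be the first block of a left eigenvector. Then $b_i=B^\top\hat\pi_i$ and
\begin{equation}\label{eq:recover}
\zeta_i^{l+1}\hat\pi_i^\top=\zeta_i^l\hat\pi_i^\top A+\sum_{\rho=1}^l\zeta_i^{l-\rho}\hat\pi_i^\top\tilde A_\rho\qquad(1\le i\le n).
\end{equation}
The rows $[\zeta_i^l\hat\pi_i^\top\ \cdots\ \hat\pi_i^\top]=\pi_i^\top[\cA^lE\ \cdots\ E]$ are linearly independent, since $[\cA^lE\ \cdots\ E]$ is invertible. Hence~\eqref{eq:recover} expresses $(A,\tilde A_1,\dots,\tilde A_l)$ as a smooth function of $(\zeta_i,\hat\pi_i)$.

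The map $\hat\pi\mapsto B^\top\hat\pi$ is onto. By Steps 1 and 2 and Fubini's theorem, the data $(\zeta_i,\hat\pi_i,B)$ that violate Definition~\ref{def:nr} form a null set. This set is invariant under rescaling of the eigenvectors. It therefore remains null in each of the finitely many charts in which one coordinate of every $\hat\pi_i$ equals $1$. Such a chart has real dimension $nn_x+n_xm$, as does the space of plants. A smooth map between spaces of equal dimension sends null sets to null sets.
\end{proof}

\begin{theorem}\label{thm:packets}
Let the nominal plant be constant and nonresonant, with $p\ge1$, and let Assumption~\ref{as:range} hold. There are $\eps_0,C>0$ such that, if $\delta\le d/\us\le\eps_0$, then
\[
\frac{\nu}{L+C\log L}\le\hat r^*\le\frac{\nu}{L-C\log L},\qquad L=\log\frac{\us}d.
\]
The upper bound is attained by periodic triggering.
\end{theorem}

\begin{proof}
Step 1 (Periodic controller): Fix a period $T$. We seek matrices $F_1,\dots,F_\kappa$ such that holding $F_jz$ during the $j$-th period drives the unstable coordinates $\pi_i^\top z$ of a nominal initial state $z$ to zero at time $\kappa T$. This means
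\[
\sum_{j=1}^\kappa\zeta_i^{-jT}b_i^\top F_jz=-\frac{\zeta_i-1}{1-\zeta_i^{-T}}\,\zeta_i^{-T}\pi_i^\top z\qquad(1\le i\le p).
\]
Set the last $\kappa m-p$ scalar unknowns to zero. The remaining system has the matrix $\cK_{0,p}(s)$ with $s=(T,\dots,\kappa T)$. Its solution is unique by~\eqref{eq:nr}, and real by conjugate symmetry. By~\eqref{eq:minor}, every cofactor has modulus at most $Ce^{-\Theta_{1,p-1}(s)}$. Cramer's rule and~\eqref{eq:phi} give $\|\cK_{0,p}(s)^{-1}\|\le CT^Ce^{\nu T}$. For $z=\cA^tw$ with $0\le t\le T$, the right-hand side of the system is $O(\|w\|)$. Hence
\begin{equation}\label{eq:Fbound}
\|F_j\cA^t\|\le CT^Ce^{\nu T}\qquad(0\le t\le T).
\end{equation}

At time $iT$, the controller computes the difference $\tilde z_i$ between $z_{iT}$ and its nominal prediction from the previous sample. Thus $\tilde z_i=\sum_{k=(i-1)T}^{iT-1}\cA^{iT-1-k}w_k$ for $i\ge1$. We set $\tilde z_0=z_0$, and $\tilde z_i=0$ for $i<0$. The controller holds the input $\sum_{j=1}^\kappa F_j\tilde z_{i-j+1}$ for one period.

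Remove the saturation, and consider the response to a single unit vector $w_k$ or $z_0$. The input obeys the bound~\eqref{eq:Fbound}. After at most $(\kappa+1)T$ steps, the input and the unstable coordinates are zero. Solving the unstable dynamics backward in time and the stable dynamics forward shows that the state obeys a bound of the same form, and afterwards decays at a fixed exponential rate. By superposition,
\[
\max_{j\le k}\|y_j\|\le g_T\big(\|z_0\|+\max_{j<k}\|w_j\|\big),\qquad g_T=CT^Ce^{\nu T}.
\]
For $T=\lfloor(L-C'\log L)/\nu\rfloor$ with $C'$ large, we have $g_T\eps\le1/(4+4\|D\|)$. Then~\eqref{eq:aug} gives $\|y_k\|\le2g_T\|z_0\|+\us/2$. For small $z_0$, the saturation is inactive. The scheme is therefore admissible, with triggering ratio $1/T$.

Step 2 (A constraint on consecutive triggering instants): Take any admissible scheme. Add dummy triggering instants, which leave the input unchanged, at all perfect squares. This does not change its triggering ratio. Let $z_0=0$ and $\Delta_k=0$. Let the components of all $\omega_k$ be independent and uniform on $[-d/\sqrt{n_\omega},d/\sqrt{n_\omega}]$.

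Put $d_i=(1-\zeta_i^{-1})D^\top E^\top\pi_i$. Condition~\eqref{eq:nr} implies $b_i\ne0$, so $d_i\ne0$ by Assumption~\ref{as:range}. The variable $\psi_{i,k}=(\zeta_i-1)\pi_i^\top z_k+b_i^\top v_{k-1}$ satisfies
\[
\psi_{i,k+1}=\zeta_i\big(\psi_{i,k}+b_i^\top(v_k-v_{k-1})+d_i^\top\omega_k\big).
\]
It is bounded, and so for every $t$,
\begin{equation}\label{eq:backward}
Z_{i,t}:=\psi_{i,t}+\sum_{j\ge0}\zeta_i^{-j}d_i^\top\omega_{t+j}=-\sum_{j\ge0}\zeta_i^{-j}b_i^\top(v_{t+j}-v_{t+j-1}).
\end{equation}
Write $Z_t=(Z_{1,t},\dots,Z_{p,t})$. Since the $\zeta_i$ are distinct and $d_i\ne0$, the linear map
\[
f\in\mathbb C^p\ \mapsto\ \Big(\sum_if_i\zeta_i^{-j}d_i\Big)_{j=0}^{p-1}
\]
is injective. For a fixed $f\ne0$, some component of $\omega_t,\dots,\omega_{t+p-1}$ thus enters $f^\top Z_t$ with a coefficient of modulus at least $c\|f\|$. The variables $\psi_{i,t}$ depend only on earlier disturbances. Conditioning on all other components gives
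\begin{equation}\label{eq:smallball}
\Prob\{|f^\top Z_t|\le R\|f\|\}\le CR/d\qquad(R>0).
\end{equation}

Fix a pattern $s$ and put $q=(\kappa-1)m$. Consider the first $q+1$ rows and the first $q$ columns of $\cK(s)$. Let $f_i$ be $(-1)^i$ times the minor obtained by deleting row $i$, and let $f_i=0$ for $i>q+1$. Then $f^\top$ annihilates these $q$ columns, and
\[
\|f\|\ge|f_1|=|\det\cK_{1,q}(s)|.
\]
Suppose that the first $\kappa$ triggering instants at or after $t$ are $t+s_1,\dots,t+s_\kappa$. When the last sum in~\eqref{eq:backward} is multiplied by $f_i$ and summed over $i$, all terms with $j<s_\kappa$ vanish. For $j\ge s_\kappa$, the coefficient of each input increment is a determinant of order $q+1$. By~\eqref{eq:minor}, its modulus is at most $Ce^{-\Theta_{0,q+1}(s)}e^{-\lambda_{q+1}(j-s_\kappa)}$. Each increment is at most $2\us$ in modulus. Summing over $j$, and using~\eqref{eq:phi} and~\eqref{eq:nr}, we find
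\[
|f^\top Z_t|\le C\us(1+s_\kappa)^Ce^{-\varphi(s)}\|f\|.
\]
The vector $f$ depends only on $s$, so~\eqref{eq:smallball} yields
\begin{equation}\label{eq:pattern}
\Prob\{\text{the pattern seen from time $t$ is }s\}\le C(1+s_\kappa)^Ce^{L-\varphi(s)}.
\end{equation}

Step 3 (Averaging): Let $\varphi_t$ be the value of $\varphi$ at the pattern seen from time $t$. Since $\varphi(s)\ge\lambda_ps_\kappa$, at most $(1+R/\lambda_p)^\kappa$ patterns have $\varphi(s)\le R$. By~\eqref{eq:pattern}, there is $C_1$ such that, with $L_1=L+C_1\log L$ and for small $\eps$,
\begin{equation}\label{eq:tail}
\E\big[\varphi_t\mathbf 1_{\{\varphi_t>L_1\}}\big]\le1/L\qquad\text{for all }t.
\end{equation}
Let $k_1<k_2<\cdots$ be the triggering instants. Then
\[
\varphi_{k_i+1}=\sum_{j=1}^\kappa\lambda_{(j-1)m+1}(k_{i+j}-k_{i+j-1})-\lambda_1.
\]
Sum over $1\le i\le\hat J_K$. The sums telescope, and we have $k_{\hat J_K+1}\ge K$ and $k_\kappa\le\kappa^2$. Therefore
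\[
\nu(K-\kappa^2)\le(L_1+\lambda_1)\hat J_K+\sum_{t=1}^K\varphi_t\mathbf 1_{\{\varphi_t>L_1\}}.
\]
Take expectations and use~\eqref{eq:tail}. Since $\hat J_K/K\le1$, Fatou's lemma gives
\[
\E\Big[\limsup_K\hat J_K/K\Big]\ge\frac{\nu-1/L}{L_1+\lambda_1}\ge\frac\nu{L+C\log L}.
\]
The triggering ratio of the scheme is at least this expectation.
\end{proof}

\begin{remark}
Both theorems are sharp in the limit of small $\eps$, and their constants depend on the delays. They do not give the sharp constant for a wide polytope whose parameter varies quickly without preview. They also leave open the sharp constant of $\hat r^*$ for $m\ge2$ when the nominal plant is resonant or parameter-varying, or when $\delta>d/\us$. In those cases, if $H/L\to\infty$, Theorem~\ref{thm:main} places $L\hat r^*$ between $h/m-o(1)$ and $h+o(1)$.
\end{remark}

\section{Analytical Examples}\label{sec:examples}

In this section we evaluate the constants for three plants. In each case $D=I$, $\delta=0$ and $L=\log(\us/d)\to\infty$.

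The first example is the LPV system
\[
x_{k+1}=a(k)x_k-bx_{k-1}+\sigma(u_k)+\omega_k,\qquad a(k)\in[-1,1],\quad b>0.
\]
Assumption~\ref{as:stab} holds because an unconstrained input can cancel both state terms. In open loop, $|x_{k+1}|\le|x_k|+b|x_{k-1}|$, with equality for a suitable choice $a(k)=\pm1$. The determinant of $\cA$ is always $b$. Hence
\[
h=\log\max\Big\{\frac{1+\sqrt{1+4b}}2,\ b\Big\}.
\]
For $b=3/4$, every frozen plant is Schur stable, yet $r^*\sim\log(3/2)/L$ when $H/L\to\infty$. For $b=6$, the worst-case growth factor of the state is $3$, but $r^*\sim(\log6)/L$. The rate is set by the growth of volumes.

The second example is $x_{k+1}=2x_{k-\tau}+\sigma(u_k)+\omega_k$. Its $\tau+1$ eigenvalues all have modulus $2^{1/(\tau+1)}$, so $h=\log2$. A long delay makes the open-loop growth arbitrarily slow. Nevertheless, $r^*\sim(\log2)/L$ for every fixed $\tau$.

The third example has two inputs and no delay:
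\[
A=\operatorname{diag}(4,3,2),\qquad B=\begin{bmatrix}1&0\\0&1\\1&1\end{bmatrix}.
\]
Here $p=3$ and $\kappa=2$. Direct calculation gives
\[
|\det\cK_{1,2}(s)|=e^{-\Theta_{1,2}(s)},\qquad |\det\cK_{0,3}(s)|=\big(1-2^{s_1-s_2}\big)e^{-\Theta_{0,3}(s)},
\]
so the plant is nonresonant. Theorems~\ref{thm:main} and~\ref{thm:packets} give
\[
r^*\sim\frac{\log24}L,\qquad \hat r^*\sim\frac{\log8}L.
\]
The constant $\log8$ exceeds both $\lambda_1=\log4$ and $h/2=\log\sqrt{24}$. Thus neither the fastest mode nor the entropy per input determines the least triggering ratio.

\end{document}
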